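# Path Overlaps Determine the Randomness of ReLU Kernel Diagonals on Every Graph, up to a Constant Factor in Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the diagonal elements of the Conjugate Kernel (CK) and the full Neural Tangent Kernel (NTK) at initialization. The networks have ReLU activations, independent Gaussian weights and zero biases, and are wired along an arbitrary directed acyclic graph. We derive the exact law of both diagonals. We then bound their randomness from above and below by one variational quantity, which measures how much two paths through the graph overlap. The bounds differ only by a universal factor in the widths, so they determine the critical width of every such architecture up to a constant. In particular, a family of architectures has non-vanishing kernel diagonals at some fixed width if and only if a bounded reweighting of its paths has exponential intersection tails. The main tool is a converse to the second moment method for sums of products of independent nonnegative variables. It also characterizes the existence of a weak disorder phase for Gaussian directed polymers on locally finite graphs. For the CK, our bounds extend to residual blocks with one hidden layer.

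## 1. Introduction

Two kernels describe a neural network at the start of training. The conjugate kernel is the inner product of the features read by the last layer (Daniely et al., 2016). The neural tangent kernel is the inner product of parameter gradients (Jacot et al., 2018). Their diagonal elements give the sizes of the activations and of the gradient. At infinite width both are deterministic. At finite width they fluctuate, and in a deep network they can be far smaller than their means.

Hu & Huang (2021) describe these fluctuations by a *randomness coefficient* $\beta$, the variance of the logarithm in a log-normal limit. They find $\beta=5d/n$ for a chain of $d$ layers of width $n$. For a residual network with small branch variances $c_i$, they find $\beta=4\sum_i c_i/n$. The second architecture can therefore be infinitely deep at finite width, while the first cannot. This raises a general question: **which property of an architecture determines $\beta$?**

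Integer moments cannot answer this question. The variance of a kernel may grow exponentially with depth while the kernel stays comparable to its mean with constant probability (Remark 2). To show that a width is too small, one must control typical networks.

We show that the relevant property is the overlap of two random paths through the architecture, after an optimal reweighting of the paths. All results concern diagonal elements at initialization, with independent Gaussian weights and zero biases. Our contributions are the following.

- We give the exact law of the CK and of the full NTK, for any graph, widths, weight variances and layerwise learning rates (Theorem 1).
- We determine $\beta$ for all these kernels, up to a factor $255$ in the widths (Theorem 2). This yields a necessary and sufficient condition for infinite depth at finite width (Corollary 1).
- We prove a converse to the second moment method, with no assumption on the underlying geometry (Theorem 3).
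- We evaluate the formula for residual and sparse networks (Section 5).

The table lists the resulting orders for depth $d$ and width $n$ per vertex. Except in the residual row, they hold for both the CK and the NTK of the weights.

| Architecture | Order of $\beta$ | Range |
|---|---|---|
| Chain | $d/n$ | all $n$ |
| Residual stack (CK) | $\sum_i c_i/((1+c_i)n)$ | all $n$ |
| Expander wiring, $M$ vertices per layer | $d/(nM)$ | $n\ge C$ |
| Locally connected, dimension 1 | $\sqrt d/n+d/n^2$ | all $n$ |
| Locally connected, dimension 2 | $\log(1+d)/n$ | $n\ge C\log(1+d)$ |
| Locally connected, dimension $\ge3$ | $1/n$ | $n\ge C$ |

## 2. Related Works

**Finite Width Kernels.** Hanin & Nica (2020a,b) obtained log-normal limits and NTK second moments for chains. Littwin et al. (2021) bounded variances for residual and dense networks, and Littwin et al. (2020) did so for parallel ensembles. Hu & Huang (2021) found exact laws for the CK and for the NTK of a single layer. Li et al. (2021) proved log-Gaussian limits for residual networks. Matveev et al. (2026) report that NTK dispersion in convolutional networks is governed by the ratio of depth to channels. Their networks share weights and ours do not. Each of these works treats particular architectures.

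**General Architectures.** Daniely et al. (2016) give sufficient widths for CK concentration on acyclic graphs. Yang (2020) proves NTK convergence for general fixed architectures. These results do not identify the width that a given graph needs.

**Directed Polymers.** Our kernels are partition functions of directed polymers. On lattices, the second moment method gives weak disorder in dimension at least three (Imbrie & Spencer, 1988; Bolthausen, 1989). The critical scales in dimensions one and two are also known (Lacoin, 2010; Alberts et al., 2014; Berger & Lacoin, 2017; Caravenna et al., 2017). The lattice rows of the table are counterparts of these results. On general graphs, Cosco et al. (2021) give separate sufficient conditions for the presence and the absence of weak disorder.

**Second Moments and Capacity.** Exponential intersection tails were introduced by Benjamini et al. (1998). Arias-Castro et al. (2008) used them as a sufficient condition for a planted path to be undetectable. On trees, capacity criteria are also necessary (Lyons, 1992). For general Gaussian multiplicative chaos, Shamov (2016) showed that existence forces polynomial moments of the covariance after a change of measure. We know of no earlier converse that gives exponential moments for arbitrary path families.

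Our proof combines a fractional moment with a multilinear test function, an idea used by Lacoin (2010) and Berger & Lacoin (2017). The new step, Lemma 2, removes the need to estimate the variance of that function under the tilted law. It was suggested by reverse hypercontractivity (Mossel et al., 2013).

## 3. Preliminary

**Architecture.** Take a finite directed acyclic graph with one source $s$ and one sink $o$. The other vertices are *hidden*. Vertex $v$ has width $n_v\ge1$, with $n_o=1$. Each edge $e$ has a variance $a_e>0$. For a unit input $x_s$, set

$$
y_v=\sum_{e=(u,v)}\sqrt{a_e}\,W_ex_u+b_v,\qquad x_v=\sqrt{2/n_v}\,\mathrm{ReLU}(y_v).
\tag{1}
$$

The output is $f=y_o$. All entries of the matrices $W_e$ are independent $\mathcal N(0,1)$ variables, and $b_v=0$ at initialization. As in Hu & Huang (2021), the derivative of ReLU at an exact zero is an independent fair coin in $\{0,1\}$.

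The model includes skip connections by concatenation. With all $n_v=1$, it includes every fixed sparsity pattern.

**Kernels.** For learning rates $\lambda_e,\lambda_v\ge0$, not all zero, define

$$
K=\sum_e\lambda_e\left\|\frac{\partial f}{\partial W_e}\right\|_F^2+\sum_{v\ne s}\lambda_v\left\|\frac{\partial f}{\partial b_v}\right\|^2 .
$$

The choice $\lambda\equiv1$ gives the diagonal of the full NTK. Taking $\lambda_e=1$ on the edges into $o$, and all other rates zero, gives the CK diagonal
$$\Sigma=\sum_{e=(u,o)}a_e\|x_u\|^2 .$$
Every statement about $K$ therefore covers both kernels.

**Path Measure.** For a directed path $\pi$ ending at $o$, let $a(\pi)$ be the product of its edge variances. Its mass is

$$
m(\pi)=\begin{cases}a(\pi)\sum_{e\in\pi}\lambda_e&\text{if $\pi$ starts at }s,\\ a(\pi)\lambda_v&\text{if $\pi$ starts at }v\ne s.\end{cases}
$$

The path consisting of $o$ alone has $a(\pi)=1$. We discard paths of mass zero and normalize $m$ to a probability measure $\mu$. This measure does not depend on the widths. In the expressions $v\in\pi$ and $\pi\cap\pi'$, only hidden vertices are counted.

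**Randomness Coefficient.** The law of $K$ need not be close to log-normal, so we define

$$
\beta=-8\log\mathbf E\sqrt{K/\mathbf EK}\ \ge 0 .
$$

If $\log(K/\mathbf EK)\sim\mathcal N(-b/2,b)$, then $\beta=b$, in agreement with Hu & Huang.

The variables $\sqrt{K/\mathbf EK}$ are bounded in $L^2$, and $\mathbf E(\sqrt{K/\mathbf EK}-1)^2=2-2e^{-\beta/8}$. Hence, along any sequence of networks:

- $\beta\to0$ if and only if $K/\mathbf EK\to1$ in probability;
- $\beta\to\infty$ if and only if $K/\mathbf EK\to0$ in probability.

**Overlap Functional.** For a probability measure $\nu$ on paths and $t\ge0$, put

$$
\mathcal E_t(\nu)=\sum_{\pi,\pi'}\nu(\pi)\nu(\pi')\prod_{v\in\pi\cap\pi'}\Big(1+\frac t{n_v}\Big),\qquad
A(\nu)=\sum_\pi\nu(\pi)^{2/3}\mu(\pi)^{1/3}.
$$

Then $A\le1\le\mathcal E_t$. The quantity $-3\log A(\nu)$ is the Rényi divergence of order $2/3$ of $\nu$ from $\mu$. Define

$$
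B(t)=\min_\nu\big\{\log\mathcal E_t(\nu)-3\log A(\nu)\big\}.
\tag{2}
$$

The first term penalizes overlap, and the second is the price of reweighting. Multiplying all widths by $r$ has the same effect as dividing $t$ by $r$.

## 4. Feedforward Networks on Arbitrary Graphs

We begin with the exact law. Let $E_{11}$ and $E_{22}$ be the diagonal $2\times2$ matrix units. Set $R_s=E_{11}$ and, in topological order,

$$
Q_v=\sum_{e=(u,v)}a_e\big(R_u+\lambda_e(R_u)_{11}E_{22}\big)+\lambda_vE_{22},\qquad
R_v=\frac2{n_v}\sum_{i=1}^{n_v}D_{v,i}Y_{v,i}Y_{v,i}^\top .
\tag{3}
$$

Given the earlier vertices, the $Y_{v,i}$ are independent $\mathcal N(0,Q_v)$ vectors. The gate $D_{v,i}$ indicates that the first coordinate of $Y_{v,i}$ is positive. When $(Q_v)_{11}=0$, it is an independent fair coin.

**Theorem 1 (Law of the kernels).** *For every network (1), $K$ has the same law as $(Q_o)_{22}$, and $\mathbf EK=\sum_\pi m(\pi)$. Moreover,*

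$$
\Sigma\overset{d}{=}\sum_{\pi:s\to o}a(\pi)\prod_{v\in\pi}\xi_v,
\tag{4}
$$

*where $\xi_v=\frac2{n_v}\|\mathrm{ReLU}(g_v)\|^2$ for independent standard Gaussian vectors $g_v\in\mathbb R^{n_v}$. If $\lambda$ is the indicator of an edge set that every path from $s$ to $o$ crosses exactly once, then $K\overset d=\Sigma$.*

For a chain, the last two statements are Theorems 1 and 3 of Hu & Huang (2021). Recursion (3) also accounts for the dependence between the NTKs of different layers.

Our main result is the following.

**Theorem 2 (Randomness coefficient of any architecture).** *For every network (1), with any widths, variances and learning rates,*

$$
4B(1/51)\ \le\ \beta\ \le\ 4B(5).
$$

**Remark 1 (Critical width).** Suppose all hidden widths equal $n$. Then $B(t)=b(t/n)$ for a nondecreasing function $b$. For a tolerance $\varepsilon>0$, let
$$n_*=\inf\{r>0:4b(1/r)\le\varepsilon\}.$$
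Theorem 2 gives $\beta\le\varepsilon$ for $n>5n_*$, and $\beta>\varepsilon$ for $n<n_*/51$. The gap depends on neither the architecture nor $\varepsilon$.

**Remark 2 (Reweighting is necessary).** Take a chain of $d$ layers with $a_e=1$, and connect layer $j$ to the output with variance $j^{-2}$. By (4), $\mathbf E\Sigma\le2$ and $\mathbf E\Sigma^2\ge d^{-4}(1+5/n)^d$. Yet the point mass on the shortest path gives $\beta\le4\log12$ for all $n$ and $d$.

**Remark 3 (The mean overlap is not enough).** Take $M$ parallel chains of depth $d$ with equal masses. The uniform measure minimizes both terms of (2), so
$$B(t)=\log\Big(1+\frac{(1+t/n)^d-1}M\Big).$$
The mean overlap is $d/M$. However, for fixed $\varepsilon$ and $d\ge\log(1+M)$, the critical width has order $d/\log(1+M)$.

We can now characterize the architectures that allow infinite depth at finite width.

**Corollary 1 (Infinite depth at finite width).** *Consider any sequence of architectures (1), with path measures $\mu_d$. Give all hidden vertices a common width $n$. The following are equivalent.*

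1. *For some finite $n$, $\sup_d\beta_d<\infty$. That is, no subsequence of $K_d/\mathbf EK_d$ tends to zero in probability.*
2. *There are $t>0$, $C<\infty$ and probability measures $\nu_d\le C\mu_d$ such that, for every $d$,*
$$\mathbf E_{\nu_d\otimes\nu_d}\,e^{t|\pi\cap\pi'|}\le C.$$

The next corollary shows that no wiring of a layered network improves on dense layers by more than a constant factor.

**Corollary 2 (Bottlenecks).** *Let $C_1,\dots,C_d$ be disjoint sets of hidden vertices, each met by every path of positive mass. Let $w_j=\sum_{v\in C_j}n_v$. Then $\beta\ge\frac1{13}\sum_j1/w_j$.*

Theorem 2 rests on a statement that involves no network. Let $\mu$ be a fully supported probability measure on a finite family of finite sets $\pi$, with repetitions allowed. For numbers $\kappa_v\ge0$, define

$$
\mathcal E^\kappa(\nu)=\sum_{\pi,\pi'}\nu(\pi)\nu(\pi')\prod_{v\in\pi\cap\pi'}(1+\kappa_v),\qquad
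V(\kappa)=\max_\nu\frac{A(\nu)^3}{\mathcal E^\kappa(\nu)} .
$$

The function $V$ is nonincreasing in each $\kappa_v$. It equals $e^{-B(t)}$ when $\kappa_v=t/n_v$.

**Theorem 3 (The second moment method and its converse).** *Let $\xi_v\ge0$ be independent, with mean one and finite variances $\sigma_v^2$. Put $\tau_v=\frac12\mathbf E|\xi_v-1|$ and $Z=\sum_\pi\mu(\pi)\prod_{v\in\pi}\xi_v$. Then*

$$
V(\sigma^2)\ \le\ \big(\mathbf E\sqrt Z\big)^2\ \le\ V\big(\tfrac4{17}\tau^2\big).
$$

The left inequality is the reweighted second moment method. The right inequality says that, when $\tau_v$ is comparable to $\sigma_v$, this method loses at most a constant factor in the noise variance.

**Corollary 3 (Weak disorder).** *Let $(S_j)_{j\ge1}$ be any process, with law $\mu$, in which each $S_j$ takes finitely many values. Let $\omega_{j,z}$ be independent standard Gaussians. Let $Z_\infty$ be the limit of the martingale*
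$$Z_d=\mathbf E_\mu\exp\sum_{j\le d}\big(\gamma\omega_{j,S_j}-\gamma^2/2\big).$$
*Then $\mathbf P(Z_\infty>0)>0$ for some $\gamma>0$ if and only if there is a law $\nu$, with bounded density relative to $\mu$, for which $\#\{j:S_j=S_j'\}$ has a finite exponential moment under $\nu\otimes\nu$.*

## 5. Residual and Sparse Networks

**Residual Networks.** We now also allow *residual vertices*. Such a vertex $v$ has one incoming edge $e=(u,v)$, width $n_v=n_u$, and a branch variance $c_v>0$. It computes

$$
x_v=\sqrt{\frac{a_e}{1+c_v}}\Big(x_u+\frac{\sqrt{2c_v}}{n_v}W_v^{(2)}\mathrm{ReLU}(W_v^{(1)}x_u)\Big),
$$

with independent square standard Gaussian matrices.

**Theorem 4 (CK with residual blocks).** *Consider any graph of ReLU and residual vertices. In the definition of $B$, replace the width of each residual vertex by $n_v(1+c_v)/c_v$. Then the CK satisfies $4B(c_0)\le\beta\le4B(17)$, where $c_0>0$ is universal.*

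A residual block thus acts as a layer whose width is enlarged by the factor $1+1/c_v$. A graph with a single path recovers the orders of both coefficients of Hu & Huang.

In the rest of this section, all hidden vertices are ReLU vertices of width $n$. The kernel is either the CK or the NTK of all weights, that is, $\lambda_e=1$ and $\lambda_v=0$. All paths from $s$ to $o$ have equal length, so both kernels have the same $\mu$.

**Expander Wiring.** Take $d$ layers of $M$ vertices. The edge variances between consecutive layers form a doubly stochastic matrix $P$, whose zero entries are absent edges. Input edges have variance $1$, and output edges have variance $1/M$.

**Theorem 5 (Expanders).** *Suppose $P$ has operator norm at most $\rho<1$ on the vectors with zero sum. If $n\ge20/(1-\rho^2)$, then for all $d$ and $M$,*

$$
\frac{d}{13\,nM}\le\beta\le\frac{320\,d}{nM}.
$$

With bounded-degree expanders, a bounded number of connections per neuron between hidden layers therefore gives the same order of $\beta$ as dense layers of width $nM$.

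**Locally Connected Networks.** Number the layers backward from the output $(0,0)$. Layer $j\le d$ has vertices $(j,z)$ with $z\in\mathbb Z^k$ and $\|z\|_\infty\le j$. For $j<d$, vertex $(j,z)$ reads each $(j+1,z')$ with $\|z-z'\|_\infty\le1$, with variance $3^{-k}$. Layer $d$ reads the input with variance $1$. Write $G_k(d)=\sum_{j=1}^dj^{-k/2}$.

**Theorem 6 (Dependence on spatial dimension).** *There are $c,C>0$, depending only on $k$, such that*

$$
\beta\ge c\log\Big(1+\frac{G_k(d)}n\Big)\quad\text{for all }n,d,\qquad
\beta\le\frac{CG_k(d)}n\quad\text{if }n\ge CG_k(d).
$$

*For $k=1$, $\beta$ is within constant factors of $\sqrt d/n+d/n^2$ for all $n$ and $d$.*

These networks can therefore be infinitely deep at finite width, in the sense of Corollary 1, exactly when $k\ge3$.

## 6. Proofs

### 6.1. Law of the Kernels

*Proof of Theorem 1.* We differentiate the network in a random direction. Let $W_e'$ and $b_v'$ have independent standard Gaussian entries. Let $D_v$ be the diagonal matrix of ReLU derivatives at $v$. Put $\dot x_s=0$ and

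$$
\dot y_v=\sum_{e=(u,v)}\sqrt{a_e}\big(W_e\dot x_u+\sqrt{\lambda_e}W_e'x_u\big)+\sqrt{\lambda_v}\,b_v',\qquad
\dot x_v=\sqrt{2/n_v}\,D_v\dot y_v .
$$

Fix a topological order. Let $\mathcal F_{<v}$ contain all randomness attached to the vertices before $v$ and to their incoming edges. Let $R_u$ be the Gram matrix of $(x_u,\dot x_u)$. Given $\mathcal F_{<v}$, the pairs $(y_{v,i},\dot y_{v,i})$ are independent centered Gaussians with covariance $Q_v$. Hence these matrices obey (3).

By the chain rule, $\dot y_o$ is the derivative of $f$ in the direction $(\sqrt{\lambda_e}W_e',\sqrt{\lambda_v}b_v')$. Given the original network, it is $\mathcal N(0,K)$. Given $\mathcal F_{<o}$, it is $\mathcal N(0,(Q_o)_{22})$. Computing its characteristic function in both ways gives
$$\mathbf Ee^{-t^2K/2}=\mathbf Ee^{-t^2(Q_o)_{22}/2}\qquad\text{for all }t.$$
Uniqueness of Laplace transforms proves the first claim.

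Next, write $y_{v,i}=\sqrt{(Q_v)_{11}}\,g_i$ and $\dot y_{v,i}=\sqrt{(Q_v)_{22}}\,\tilde g_i$, where $g_i$ and $\tilde g_i$ have unit conditional variance. When a variance vanishes, use an independent auxiliary Gaussian. In all cases we may take $D_{v,i}=\mathbf 1\{g_i>0\}$. Define

$$
\xi_v=\frac2{n_v}\sum_iD_{v,i}g_i^2,\qquad
\tilde\xi_v=\frac2{n_v}\sum_iD_{v,i}\tilde g_i^2,\qquad
\eta_v=\frac2{n_v}\sum_iD_{v,i}.
$$

The conditional law of $(g_i,\tilde g_i)$ is invariant under a joint change of sign. So $D_{v,i}$ is a fair coin, conditionally independent of $(g_i^2,\tilde g_i^2)$. This has two consequences.

**(a)** Given $\mathcal F_{<v}$, each of $\xi_v$ and $\tilde\xi_v$ has the law stated after (4). That law has mean $1$ and second moment $1+5/n_v$.

**(b)** The variable $\eta_v$ is independent of $\mathcal F_{<v}$. Given $\mathcal F_{<v}$ and $\eta_v$, both $\xi_v$ and $\tilde\xi_v$ have mean $\eta_v$.

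We have $(R_v)_{11}=\xi_v(Q_v)_{11}$ and $(R_v)_{22}=\tilde\xi_v(Q_v)_{22}$. Expanding (3) therefore gives

$$
(Q_o)_{22}=\sum_\pi m(\pi)X_\pi,
\tag{5}
$$

with $X_\pi$ as follows. If $\pi$ does not start at $s$, then $X_\pi=\prod_{v\in\pi}\tilde\xi_v$. Otherwise, $X_\pi$ is the average over $e\in\pi$, with weights proportional to $\lambda_e$, of
$$\prod_{v\in\pi\text{ before }e}\xi_v\prod_{v\in\pi\text{ after }e}\tilde\xi_v .$$

Integrate out the vertices in reverse order. Fact (a), with Cauchy–Schwarz at each shared vertex, gives

$$
\mathbf EX_\pi=1,\qquad \mathbf EX_\pi X_{\pi'}\le\prod_{v\in\pi\cap\pi'}(1+5/n_v).
\tag{6}
$$

Now apply the same procedure to $X_\pi\prod_v\phi_v(\eta_v)$, for arbitrary functions $\phi_v$. Fact (b) gives

$$
\mathbf E\big[X_\pi\mid(\eta_v)_v\big]=\prod_{v\in\pi}\eta_v .
\tag{7}
$$

The formula for $\mathbf EK$ follows from (5) and (6). Expanding $\Sigma=(Q_o)_{11}$ gives (4), and the $\xi_v$ are independent by (a).

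Finally, suppose $\lambda$ indicates an edge set crossed exactly once by every path from $s$ to $o$. All paths from $s$ to a given vertex $v$ cross it equally often, since they have a common continuation to $o$. Hence only one of $\xi_v,\tilde\xi_v$ occurs in (5), and the choice is deterministic. By (a), the chosen variables are independent and have the laws in (4). ∎

### 6.2. The Second Moment Method and Its Converse

**Lemma 1.** *Let $X_\pi\ge0$ satisfy $\mathbf EX_\pi=1$ and $\mathbf EX_\pi X_{\pi'}\le\prod_{v\in\pi\cap\pi'}(1+\kappa_v)$. Then $Z=\sum_\pi\mu(\pi)X_\pi$ satisfies $(\mathbf E\sqrt Z)^2\ge V(\kappa)$.*

*Proof.* Put $Z_\nu=\sum_\pi\nu(\pi)X_\pi$. Two applications of Hölder's inequality give

$$
A(\nu)=\mathbf E\sum_\pi(\nu(\pi)X_\pi)^{2/3}(\mu(\pi)X_\pi)^{1/3}
\le\mathbf E\big[Z_\nu^{2/3}Z^{1/3}\big]\le(\mathbf EZ_\nu^2)^{1/3}(\mathbf E\sqrt Z)^{2/3}.
$$

Cube this, and use $\mathbf EZ_\nu^2\le\mathcal E^\kappa(\nu)$. ∎

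The next lemma is the key to the converse. A polynomial is *multi-affine* if it has degree at most one in each variable. The bound involves neither the total degree nor the number of variables.

**Lemma 2 (Reciprocal inequality).** *Let $h_1,\dots,h_r$ be independent, each taking values in an interval of length one, with means $z_1,\dots,z_r$. Let $p$ be a real multi-affine polynomial with $p(z)\ne0$. For independent uniform signs $\epsilon_j$, set*
$$T(h)=\mathbf E_\epsilon\,p(h+2\epsilon)^2 .$$
*Then $T>0$ on the product of the intervals, and $\mathbf E[1/T(h)]\le1/p(z)^2$.*

*Proof.* Define
$$T_j=\mathbf E_\epsilon\,p(z_1,\dots,z_j,\,h_{j+1}+2\epsilon_{j+1},\dots,h_r+2\epsilon_r)^2 .$$
Then $T_0=T$ and $T_r=p(z)^2>0$. It suffices to show that $T_j>0$ implies both $T_{j-1}>0$ and $\mathbf E_{h_j}[1/T_{j-1}]\le1/T_j$.

Fix $h_{j+1},\dots,h_r$. As a function of its $j$-th argument $\zeta$, the polynomial in $T_j$ equals $F+(\zeta-z_j)G$. Here $F$ and $G$ are functions of $\epsilon_{j+1},\dots,\epsilon_r$. Use the $L^2$ inner product over these signs, and put $w=h_j-z_j$. Then

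$$
T_j=\|F\|^2,\qquad T_{j-1}=\|F+wG\|^2+4\|G\|^2\ge H(1+u),
$$

where
$$H=\|F\|^2+4\|G\|^2,\qquad u=2w\langle F,G\rangle/H.$$

Since $|w|\le1$ and $H\ge4\|F\|\|G\|$, we have $|u|\le1/2$. In particular $T_{j-1}>0$. Also $\mathbf Ew=0$ and $\mathbf Ew^2\le1/4$, so
$$\mathbf Eu=0,\qquad \mathbf Eu^2\le\frac{\|F\|^2\|G\|^2}{H^2}\le\frac{\|G\|^2}{\|F\|^2}.$$
For $|u|\le1/2$ we have $(1+u)^{-1}\le1-u+2u^2$. Therefore

$$
\mathbf E_{h_j}\frac1{T_{j-1}}\le\frac1H\Big(1+\frac{2\|G\|^2}{\|F\|^2}\Big)\le\frac1{\|F\|^2}.\qquad∎
$$

*Proof of Theorem 3.* The left inequality is Lemma 1. For the right one, put $\theta=4/17$ and $\kappa_v=\theta\tau_v^2$.

*Step 1: the optimal measure.* Let $\nu$ attain $V(\kappa)$, and abbreviate $A=A(\nu)$ and $\mathcal E=\mathcal E^\kappa(\nu)$. The ratio $A^3/\mathcal E$ is unchanged when $\nu$ is multiplied by a positive constant. So $\nu$ is also a maximizer among all nonzero nonnegative measures.

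The measure $\nu$ has full support. Indeed, adding mass $\delta$ at a point outside its support would increase $A$ by order $\delta^{2/3}$, and $\mathcal E$ by only $O(\delta)$.

Define the potential
$$U(\pi)=\sum_{\pi'}\nu(\pi')\prod_{v\in\pi\cap\pi'}(1+\kappa_v)\ \ge1.$$
The derivative of $3\log A-\log\mathcal E$ with respect to $\nu(\pi)$ vanishes, so
$$U(\pi)=\frac{\mathcal E}A\Big(\frac{\mu(\pi)}{\nu(\pi)}\Big)^{1/3}.$$
Consequently,

$$
\sum_\pi\frac{\mu(\pi)}{U(\pi)^2}=\frac{A^3}{\mathcal E^2}.
\tag{8}
$$

*Step 2: the test function.* Set

$$
h_v=\mathbf 1\{\xi_v>1\}-\mathbf P(\xi_v>1),\qquad
p(z)=\sum_{\pi'}\nu(\pi')\prod_{v\in\pi'}(1+\theta\tau_vz_v),
$$

and let $T=\mathbf E_\epsilon\,p(h+2\epsilon)^2$. The variables $h_v+2\epsilon_v$ are independent and centered, with variances at most $\frac14+4=1/\theta$. Expanding the square gives

$$
\mathbf ET\le\sum_{\pi,\pi'}\nu(\pi)\nu(\pi')\prod_{v\in\pi\cap\pi'}(1+\theta\tau_v^2)=\mathcal E .
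\tag{9}
$$

*Step 3: tilting along one set.* Let $\mathbf P_\pi$ have density $\prod_{v\in\pi}\xi_v$. Under this law, the $h_v$ remain independent. For $v\notin\pi$ their mean is zero. For $v\in\pi$ it is
$$\mathbf E[\xi_vh_v]=\mathbf E(\xi_v-1)_+=\tau_v .$$
The value of $p$ at this vector of means is exactly $U(\pi)$. Lemma 2 shows that $T>0$ and

$$
\mathbf E_\pi[1/T]\le U(\pi)^{-2}.
\tag{10}
$$

*Step 4: conclusion.* By Cauchy–Schwarz and (8)–(10),

$$
(\mathbf E\sqrt Z)^2\le\mathbf ET\cdot\mathbf E\frac ZT
=\mathbf ET\sum_\pi\mu(\pi)\,\mathbf E_\pi\frac1T
\le\frac{A^3}{\mathcal E}=V(\kappa).\qquad∎
$$

### 6.3. The Randomness Coefficient

*Proof of Theorem 2.* By Theorem 1 and (5), $K/\mathbf EK$ has the law of $Z=\sum_\pi\mu(\pi)X_\pi$. Thus $e^{-\beta/4}=(\mathbf E\sqrt Z)^2$. Lemma 1 and (6) give $e^{-\beta/4}\ge e^{-B(5)}$.

For the other bound, Jensen's inequality and (7) give
$$\mathbf E\sqrt Z\le\mathbf E\Big(\sum_\pi\mu(\pi)\prod_{v\in\pi}\eta_v\Big)^{1/2}.$$
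The $\eta_v$ are independent, and $\eta_v-1$ is an average of $n_v$ uniform signs. Its second moment is $1/n_v$, and its fourth moment is at most $3/n_v^2$. Hölder's inequality gives, for any nonzero variable $X\in L^4$,

$$
(\mathbf E|X|)^2\ge(\mathbf EX^2)^3/\mathbf EX^4.
\tag{11}
$$

So the variables $\eta_v$ have $\tau_v^2\ge1/(12n_v)$, and hence $\frac4{17}\tau_v^2\ge1/(51n_v)$. Theorem 3 gives $e^{-\beta/4}\le e^{-B(1/51)}$. ∎

For the corollaries we pass between Rényi divergence and bounded densities.

**Lemma 3.** *If $V(\kappa)\ge\delta>0$, there is a probability measure $\nu'\le(4/\delta)\mu$ with $\mathcal E^\kappa(\nu')\le16/\delta^3$. Conversely, if a probability measure satisfies $\nu\le C\mu$ and $\mathcal E^\kappa(\nu)\le C$, then $V(\kappa)\ge C^{-2}$.*

*Proof.* A maximizer $\nu$ has $A(\nu)^3\ge\delta$ and $\mathcal E^\kappa(\nu)\le1/\delta$. Let $q=\sum_\pi\min(\mu(\pi),\nu(\pi))$. Pointwise,
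$$\nu^{2/3}\mu^{1/3}\le\min(\mu,\nu)^{1/3}\max(\mu,\nu)^{2/3}.$$
Hölder's inequality gives $A(\nu)^3\le4q$, so $q\ge\delta/4$. The measure $\nu'=\min(\mu,\nu)/q$ is bounded by both $\mu/q$ and $\nu/q$. This proves the first claim.

For the second, $\nu\le C\mu$ implies $A(\nu)\ge C^{-1/3}$. ∎

*Proof of Corollary 1.* Assume statement 1. By Theorem 2, $B(1/51)$ is bounded in $d$. Lemma 3 then gives statement 2, with $e^t=1+1/(51n)$.

Assume statement 2, and choose $n$ with $1+5/n\le e^t$. Lemma 3 gives $B(5)\le2\log C$. Theorem 2 gives statement 1. ∎

*Proof of Corollary 2.* Let $\nu$ be any probability measure on paths. Let the $C_j$ be any disjoint sets of hidden vertices, with total widths $w_j$. We use Jensen's inequality, the bound $\log(1+1/(51n))\ge1/(52n)$, and then Cauchy–Schwarz:

$$
\log\mathcal E_{1/51}(\nu)\ \ge\ \sum_v\frac{\nu(v\in\pi)^2}{52\,n_v}\ \ge\ \sum_j\frac{\nu(\pi\text{ meets }C_j)^2}{52\,w_j}.
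\tag{12}
$$

Under the hypothesis, each numerator on the right is one. Apply Theorem 2. ∎

*Proof of Corollary 3.* Apply Theorem 3 to the sets $\{(j,S_j):j\le d\}$, with $\xi_{j,z}=e^{\gamma\omega_{j,z}-\gamma^2/2}$. The sequence $\mathbf E\sqrt{Z_d}$ is nonincreasing. It converges to $\mathbf E\sqrt{Z_\infty}$, because $\sqrt{Z_d}$ is bounded in $L^2$.

Suppose $\nu$ exists. Since $1+\sigma^2=e^{\gamma^2}$, its finite marginals have bounded energies for small $\gamma$. Lemma 3 and Theorem 3 give $\mathbf E\sqrt{Z_\infty}>0$.

Conversely, suppose $\mathbf E\sqrt{Z_\infty}>0$. Theorem 3 and Lemma 3 give laws $\nu_d\le C\mu$ on the first $d$ steps. Their energies are at most $C$, for the fixed value $\kappa=4\tau^2/17>0$. A diagonal subsequence converges on every cylinder set and defines a law $\nu\le C\mu$.

The energy of the first $r$ steps is a continuous function of finitely many probabilities, and it increases with $r$. So it is at most $C$ under $\nu$. Monotone convergence as $r\to\infty$ gives the exponential moment. ∎

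### 6.4. Residual Networks

*Proof of Theorem 4.* Consider a residual vertex with $c=c_v$ and $n=n_v$. By rotation invariance, $\|x_v\|^2=a_e\|x_u\|^2\xi_v$, where $\xi_v$ is independent of the earlier vertices and

$$
\xi_v\overset d=\frac{\|e_1+\sqrt{c\zeta/n}\,g\|^2}{1+c}.
$$

Here $g\sim\mathcal N(0,I_n)$, and $\zeta$ is an independent copy of $\frac2n\|\mathrm{ReLU}(g)\|^2$. This is the one-block case of Theorem 5 in Hu & Huang (2021). So (4) holds with these gains at the residual vertices.

With $\chi=\|g\|^2/n$, we have

$$
(1+c)(\xi_v-1)\overset d=2\sqrt{c\zeta/n}\,g_1+c(\zeta-1)\chi+c(\chi-1).
$$

The three terms are orthogonal in $L^2$: the first is odd in $g$, the others are even, and the second is centered given $g$. Hence

$$
\sigma_v^2=\frac{4c/n+c^2(7/n+10/n^2)}{(1+c)^2},\qquad\text{so}\qquad
\frac{4c}{(1+c)n}\le\sigma_v^2\le\frac{17c}{(1+c)n}.
$$

Both $\zeta-1$ and $\chi-1$ are averages of i.i.d. centered variables with fixed laws and finite fourth moments. It follows that each of the three terms has $L^4$ norm at most a universal multiple of its $L^2$ norm. By orthogonality, so does their sum. Inequality (11) then bounds $\tau_v^2$ below by a universal multiple of $\sigma_v^2$.

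The same holds at ReLU vertices, where $\sigma_v^2=5/n_v$. Theorem 3 completes the proof. ∎

### 6.5. Sparse Networks

For the upper bounds we take $\nu=\mu$ and use the standard Khas'minskii argument.

**Lemma 4.** *Suppose every path has one vertex in each of $d$ layers, and all widths equal $n$. Let $I_j$ indicate that two independent $\mu$-paths agree in layer $j$, with $I_j=0$ for $j>d$. Let $\ell\ge1$. Assume that for every $i\ge0$, conditionally on the first $i$ layers of both paths,*
$$\mathbf E\sum_{i<j\le i+\ell}I_j\le n/10 .$$
*Then $B(5)\le\frac{10}n\mathbf E\sum_jI_j$ if $d\le\ell$, and $B(5)\le2d/\ell$ if $d\ge\ell$.*

*Proof.* Expand $\prod_j(1+5I_j/n)$ over a block of at most $\ell$ layers. Condition successively on the ordered indices in each term. The terms of degree $r\ge1$ then contribute at most $2^{-(r-1)}\frac5n\mathbf E\sum_jI_j$.

So the product has mean at most $1+\frac{10}n\mathbf E\sum_jI_j\le2$, which proves the first bound. The bound $2$ also holds conditionally on earlier blocks. Hence $\mathcal E_5(\mu)\le2^{\lceil d/\ell\rceil}$, which proves the second. ∎

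*Proof of Theorem 5.* The lower bound is Corollary 2.

Under $\mu$, the path is a Markov chain with transition matrix $P$ and uniform start. Thus $\mathbf E\sum_jI_j=d/M$. From any two states, two copies agree after $j$ steps with probability at most $1/M+\rho^{2j}$. Lemma 4 therefore applies with $\ell=\lfloor nM/20\rfloor\ge nM/40$. In both cases it gives $B(5)\le80d/(nM)$. ∎

*Proof of Theorem 6.* Under $\mu$, the path is a random walk $S_j$ with steps uniform on $\{-1,0,1\}^k$. Constants may depend on $k$.

*Upper bounds.* We have $\max_z\mu(S_j=z)\le Cj^{-k/2}$. So Lemma 4 applies whenever $n\ge CG_k(\ell)$. Taking $\ell=d$ proves the general upper bound.

Now let $k=1$ and $n<CG_1(d)$. Take $\ell=\lfloor cn^2\rfloor$, with $c$ small enough that Lemma 4 applies and $\ell\le d$. If $\ell\ge1$, we obtain $B(5)\le Cd/n^2$. If $\ell=0$, then $n$ is bounded, and the trivial bound $B(5)\le5d/n$ suffices.

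*Lower bound for all $k$.* Let $\nu$ attain $b=B(1/51)$. Let $\Gamma_j$ be the event $\|S_j\|_\infty\le R\sqrt j$, where $R^2=C(1+b)$. For large $C$, Hoeffding's inequality gives $\mu(\Gamma_j^c)\le e^{-b}/8$. By Hölder's inequality,

$$
e^{-b/3}\le A(\nu)\le\nu(\Gamma_j)^{2/3}+\mu(\Gamma_j^c)^{1/3}.
$$

Hence $\nu(\Gamma_j)^2\ge e^{-b}/8$. The event $\Gamma_j$ allows at most $(3R\sqrt j)^k$ sites. So (12) gives

$$
G_k(d)/n\le Cb\,e^b(1+b)^{k/2}\le e^{C'b}-1 .
$$

Together with $\beta\ge4b$, this is the logarithmic lower bound.

*Lower bound for $k=1$.* We coarse-grain the paths, as in Lacoin (2010). Fix an integer $r$, and split the first layers into $q=\lfloor d/r^2\rfloor$ blocks of length $r^2$. Label block $i$ by two integers:

- its final cell $z_i=\lfloor S_{ir^2}/r\rfloor$, with $z_0=0$;
- the least integer $R_i\ge1$ such that the walk stays within $R_ir$ of its position at the start of the block.

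By the maximal Hoeffding inequality, the event $R_i=R$ has conditional probability at most $2e^{-(R-1)^2/2}$ given the past. Given $z_{i-1}$ and $R_i=R$, there are at most $3R$ choices of $z_i$.

Let $\Gamma$ be a class of paths with fixed labels. In each layer of block $i$, these paths occupy at most $3R_ir$ sites. Apply (12) to $\nu$ conditioned on $\Gamma$. This gives

$$
\mathcal E_{1/51}(\nu)\ge\nu(\Gamma)^2\exp\sum_{i\le q}\frac{r}{156\,nR_i}.
$$

Hölder's inequality within each class gives $A(\nu)\le\sum_\Gamma\nu(\Gamma)^{2/3}\mu(\Gamma)^{1/3}$. Therefore

$$
e^{-b/3}=\frac{A(\nu)}{\mathcal E_{1/51}(\nu)^{1/3}}
\le\Big(\sum_{R\ge1}3R\cdot2^{1/3}e^{-(R-1)^2/6}e^{-r/(468nR)}\Big)^q .
$$

Take $r=C_1n$. By dominated convergence, the sum is at most $e^{-1}$ for a large integer constant $C_1$. Thus $b\ge3\lfloor d/(C_1n)^2\rfloor$.

This proves the claimed lower bound for $d\ge(C_1n)^2$. For smaller $d$, the logarithmic bound already has order $\sqrt d/n$, which suffices. ∎

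## 7. Conclusion

For Gaussian ReLU networks on any acyclic graph, path overlaps determine the randomness of the CK and NTK diagonals, up to a universal factor in width. Residual blocks keep this randomness small by making each shared vertex cheap. Locally connected networks in dimension at least three keep it small because two paths rarely meet.

The results concern diagonal elements at initialization. When $\beta\to\infty$, Cauchy–Schwarz shows that the normalized kernel matrix on any fixed finite set of inputs vanishes as well. We have not proved that $\beta\to0$ forces the off-diagonal elements to concentrate. That question remains open here, as do weight sharing, the NTK on graphs with residual blocks, and the evolution of the kernels during training.

## References

Alberts, T., Khanin, K., and Quastel, J. The intermediate disorder regime for directed polymers in dimension 1+1. *Annals of Probability*, 2014.

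Arias-Castro, E., Candès, E. J., Helgason, H., and Zeitouni, O. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.

Benjamini, I., Pemantle, R., and Peres, Y. Unpredictable paths and percolation. *Annals of Probability*, 1998.

Berger, Q. and Lacoin, H. The high-temperature behavior for the directed polymer in dimension 1+2. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2017.

Bolthausen, E. A note on the diffusion of directed polymers in a random environment. *Communications in Mathematical Physics*, 1989.

Caravenna, F., Sun, R., and Zygouras, N. Universality in marginally relevant disordered systems. *Annals of Applied Probability*, 2017.

Cosco, C., Seroussi, I., and Zeitouni, O. Directed polymers on infinite graphs. *Communications in Mathematical Physics*, 2021.

Daniely, A., Frostig, R., and Singer, Y. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

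Hanin, B. and Nica, M. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 2020a.

Hanin, B. and Nica, M. Finite depth and width corrections to the neural tangent kernel. *ICLR*, 2020b.

Hu, Z. and Huang, H. On the random conjugate kernel and neural tangent kernel. *ICML*, 2021.

Imbrie, J. Z. and Spencer, T. Diffusion of directed polymers in a random environment. *Journal of Statistical Physics*, 1988.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Lacoin, H. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Communications in Mathematical Physics*, 2010.

Li, M., Nica, M., and Roy, D. M. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. *NeurIPS*, 2021.

Littwin, E., Myara, B., Sabah, S., Susskind, J., Zhai, S., and Golan, O. Collegial ensembles. *NeurIPS*, 2020.

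Littwin, E., Galanti, T., and Wolf, L. On random kernels of residual architectures. *UAI*, 2021.

Lyons, R. Random walks, capacity and percolation on trees. *Annals of Probability*, 1992.

Matveev, M., Esser, P., Kutyniok, G., and Seleznova, M. Deviations from the NTK regime in CNNs under joint depth-width scaling. arXiv:2611.25624, 2026.

Mossel, E., Oleszkiewicz, K., and Sen, A. On reverse hypercontractivity. *Geometric and Functional Analysis*, 2013.

Shamov, A. On Gaussian multiplicative chaos. *Journal of Functional Analysis*, 2016.

Yang, G. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
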